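# A Short Proof of the Uniform Law of Averages for Absolutely Regular Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathcal F$ be a permissible class of functions with a $P$-integrable envelope. Nobel and Dembo (1993) showed that if

$$\lim_{n\to\infty}\ \sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=0}^{n-1}f(X_i)-Ef(X_0)\Big|=0$$

almost surely for the i.i.d. process with marginal $P$, then this is also true for every stationary, absolutely regular process with marginal $P$. We give a short, self-contained proof of their theorem. It rests on a pathwise bound and an elementary maximal inequality. It does not use Kingman's theorem, Birkhoff's theorem, or the ergodicity of the process.

## 1 Introduction

A uniform law of averages says that one long sample estimates the means of all the functions in a class at once. Let $X_0,X_1,\dots$ be a stationary sequence with values in a measurable space $(\mathcal X,\mathcal S)$. A class $\mathcal F$ of integrable functions on $\mathcal X$ obeys such a law for this sequence if

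$$\lim_{n\to\infty}\ \sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=0}^{n-1}f(X_i)-Ef(X_0)\Big|=0\quad\text{with probability one.}\tag{1}$$

For permissible classes with an integrable envelope, Nobel and Dembo (1993) proved that (1) passes from an i.i.d. process to every stationary, absolutely regular process with the same marginal, however slowly it mixes.

Their proof is the simplest earlier one that we know. It first reduces to a bounded class, following Pollard (1984). It then compares widely spaced observations with independent ones, to show that the expectation of the supremum in (1) is small along a subsequence. To pass from expectations to sample paths, it uses the ergodicity of absolutely regular processes and a theorem of Steele (1978), which rests on the subadditive ergodic theorem of Kingman (1968).

In this note we keep the comparison with independent observations, but we work along the sample path from the start. Sliding a fixed pattern of widely spaced times along the path bounds the supremum in (1), up to end terms, by the average of a single nonnegative stationary sequence with small mean. We never need to know that this average converges. It is enough that it is unlikely ever to be large, and that takes a few lines to prove. Steele's theorem, the ergodic theorems behind it and the verification of ergodicity all drop out, and one inequality replaces the reduction to a bounded class. The only outside tools are basic integration theory and the first Borel–Cantelli lemma.

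The ingredients are classical, and our contribution is their combination. Lemma 1 is the maximal ergodic inequality, with the proof of Garsia (1965). Lemma 2 is a form of the comparison used by Nobel and Dembo; see also Volkonskii and Rozanov (1959) and Eberlein (1984). Both lemmas are proved below. Replacing a function by an average of its translates is a standard device in proofs of ergodic theorems (see Krengel (1985)), including the easier half of Kingman's. Peškir and Weber (1996) used an extension of the maximal ergodic lemma to characterize uniform convergence for dynamical systems.

Among related results, Yu (1994) obtained rates of convergence under conditions on entropy and on the mixing coefficients. Peligrad (2001) proved an analogue of the Nobel–Dembo theorem under a modified $\phi$-mixing condition, and Karandikar and Vidyasagar (2002) extended the theorem to families of processes. Adams and Nobel (2010) and van Handel (2013) treated all stationary ergodic processes, under assumptions on the class that are stronger than a uniform law for one marginal.

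## 2 Preliminaries

Let $\{X_i\}_{i=-\infty}^{\infty}$ be a strictly stationary process with values in an arbitrary measurable space $(\mathcal X,\mathcal S)$. Denote its distribution by $\mathbb P$ and its one-dimensional marginal by $P$. We write $Pf=\int f\,dP$, and $P^m$ for the $m$-fold product of $P$.

Let $\mathbb P_{-\infty}^0$ and $\mathbb P_1^\infty$ be the distributions of $(X_i)_{i\le0}$ and $(X_i)_{i\ge1}$. The process is *absolutely regular* if

$$\beta(k)=\sup\big\{|\mathbb P(A)-(\mathbb P_{-\infty}^0\times\mathbb P_1^\infty)(A)|:\ A\in\sigma(X_i:\ i\le0\text{ or }i\ge k)\big\}$$

tends to zero as $k\to\infty$.

Let $\mathcal F$ be a class of measurable real functions on $\mathcal X$ with an *envelope* $F\in L^1(P)$, so that $|f|\le F$ for all $f\in\mathcal F$. Set $G=F+PF$. Then $G$ is integrable and $|f-Pf|\le G$ for all $f\in\mathcal F$. Define the discrepancy

$$D_m(x_0,\dots,x_{m-1})=\sup_{f\in\mathcal F}\Big|\frac1m\sum_{j=0}^{m-1}f(x_j)-Pf\Big|.$$

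*Permissibility* is the regularity condition of Pollard (1984) that makes such suprema measurable. All we use is that $D_m$ is measurable for the $P^m$-completion of $\mathcal S^m$. Thus $D_m$ agrees with an $\mathcal S^m$-measurable function outside some $P^m$-null set in $\mathcal S^m$. Redefining it as $m^{-1}\sum_jG(x_j)$ on that set gives an $\mathcal S^m$-measurable function $H_m$ with

$$D_m\le H_m\le\frac1m\sum_{j=0}^{m-1}G(x_j)\ \text{ everywhere},\qquad H_m=D_m\ \ P^m\text{-a.e.}\tag{2}$$

When $\mathcal F$ is countable, one can simply take $H_m=D_m$.

**Lemma 1.** *If $W_0,W_1,\dots$ is a stationary sequence of nonnegative integrable random variables and $\lambda>0$, then*

$$\lambda\,\mathbb P\Big\{\sup_{n\ge1}\frac1n\sum_{i=0}^{n-1}W_i>\lambda\Big\}\le EW_0 .$$

**Proof of Lemma 1.** Let $M=\max_{0\le n\le N}\sum_{i=0}^{n-1}(W_i-\lambda)$, and define $M'$ in the same way from $W_1,W_2,\dots$. Both are nonnegative, and they have the same finite mean. If $M>0$, the maximum occurs at some $n\ge1$, so $M\le W_0-\lambda+M'$. Hence, whether or not $M>0$,

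$$\lambda I_{\{M>0\}}\le W_0+M'-M .$$

Take expectations and let $N\to\infty$. $\square$

## 3 Uniform Laws of Averages under Absolute Regularity

The mixing coefficients enter only through the next estimate.

**Lemma 2.** *If $k,m\ge1$ and $\varphi:\mathcal X^m\to[0,K]$ is measurable, then*

$$E\varphi(X_0,X_k,\dots,X_{(m-1)k})\le P^m\varphi+K(m-1)\beta(k).$$

**Proof of Lemma 2.** For $m=1$ there is equality. For $m\ge2$, let $\psi:\mathcal X^{m-1}\to[0,K]$ be the $P$-integral of $\varphi$ over its last argument. By stationarity and the definition of $\beta(k)$, making $X_{(m-1)k}$ independent of the preceding $m-1$ variables changes the probability of $\{\varphi>t\}$ by at most $\beta(k)$. Integrating over $t\in[0,K]$ gives

$$E\varphi(X_0,X_k,\dots,X_{(m-1)k})\le E\psi(X_0,X_k,\dots,X_{(m-2)k})+K\beta(k).$$

Since $P^{m-1}\psi=P^m\varphi$, the claim follows by induction. $\square$

**Theorem 1 (Nobel and Dembo).** *Let $\mathcal F$ be a permissible class with envelope $F\in L^1(P)$, and suppose that (1) holds for the i.i.d. process with marginal $P$. Then (1) holds for every stationary, absolutely regular process with marginal $P$.*

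In particular, the theorem applies to the indicators of any permissible class of sets of finite V-C dimension, since these satisfy the hypothesis by Vapnik and Chervonenkis (1971).

**Proof.** We must show that $\Delta=\limsup_nD_n(X_0,\dots,X_{n-1})$ vanishes almost surely. Fix $k,m\ge1$ and define two nonnegative, integrable, stationary sequences by

$$W_i=H_m(X_i,X_{i+k},\dots,X_{i+(m-1)k}),\qquad B_n=\sum_{i=n}^{n+mk-1}G(X_i).$$

Let $g=f-Pf$ with $f\in\mathcal F$. For $0\le j<m$, shifting the sum of the $g(X_i)$ by $jk$ affects only its ends:

$$\Big|\sum_{i=0}^{n-1}g(X_i)-\sum_{i=0}^{n-1}g(X_{i+jk})\Big|=\Big|\sum_{i=0}^{jk-1}\big(g(X_i)-g(X_{n+i})\big)\Big|\le B_0+B_n .$$

Average over $j$, note that $|m^{-1}\sum_jg(X_{i+jk})|\le W_i$ by (2), and take the supremum over $f$. This gives, on every sample path,

$$D_n(X_0,\dots,X_{n-1})\le\frac1n\sum_{i=0}^{n-1}W_i+\frac{B_0+B_n}{n}.\tag{3}$$

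The last term tends to zero almost surely by the Borel–Cantelli lemma, because $\sum_{n\ge1}\mathbb P\{B_n>\varepsilon n\}\le EB_0/\varepsilon$ for every $\varepsilon>0$. Lemma 1 therefore yields, for every $\lambda>0$,

$$\lambda\,\mathbb P\{\Delta>\lambda\}\le EW_0.\tag{4}$$

(The left side may be read as an outer probability, so the measurability of $\Delta$ is not needed.)

For any $K>0$, the upper bound in (2) gives

$$W_0=\min(W_0,K)+(W_0-K)^+\le\min(W_0,K)+\frac1m\sum_{j=0}^{m-1}\big(G(X_{jk})-K\big)^+ .$$

Insert this in (4) and apply Lemma 2 to $\varphi=\min(H_m,K)$. Since $H_m=D_m$ almost everywhere under $P^m$,

$$\lambda\,\mathbb P\{\Delta>\lambda\}\le K(m-1)\beta(k)+\int\min(D_m,K)\,dP^m+\int(G-K)^+\,dP.\tag{5}$$

The left side does not depend on $k$, $m$ or $K$. Let $k\to\infty$, then $m\to\infty$, then $K\to\infty$. The three terms on the right vanish in turn: the first by absolute regularity, the second by the i.i.d. hypothesis and bounded convergence, and the third because $G$ is integrable. Thus $\mathbb P\{\Delta>\lambda\}=0$ for every $\lambda>0$, and so $\Delta=0$ almost surely. $\square$
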